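\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{emp}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mt}{\widetilde{M}_t^\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Error Bounds for Dynamic Matrix Recovery\\ by Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix that drifts over time can be estimated by combining kernel
weights with a nuclear norm penalty. The theory of Chen, Yang and Yao for this
estimator rests on one general error bound. We prove that bound in about a page,
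without subdifferentials, tangent spaces or singular value perturbation theory.
The rank $r$ enters through a single fact: $r$ reflections can carry any $r$
orthonormal vectors to any $r$ others. The resulting constants are optimal. We
then derive the bounds for independent data, for $\phi$-mixing data and for
approximate minimizers. Two of the original statements need a correction, and
examples show that neither correction can be avoided.
\end{abstract}

\section{Introduction}

Matrix completion and compressed sensing both ask for a low-rank matrix given a
few noisy linear measurements. When the matrix changes over time, the two problems
are instances of the dynamic trace regression model
\begin{equation}\label{eq:model}
Y_{ji}=\Tr(X_{ji}^\top M_j^0)+\xi_{ji},\qquad j=1,\dots,T,\quad i=1,\dots,n_j,
\end{equation}
with unknown $M_j^0\in\mathbb{R}^{m_1\times m_2}$. \citet{cyy}, hereafter CYY,
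estimate $M_t^0$ by minimizing a kernel-weighted loss with a nuclear norm penalty.
Their main theorem (Theorem~1) bounds the Frobenius error by a smoothing bias plus
the smaller of a nuclear norm term and a rank term. Their Theorems~2--4 build on
it. Related estimators were studied by \citet{xu}, who imposed an exact rank
constraint, and by \citet{zhou}, who used penalized local polynomials.

The proof in CYY adapts the static argument of \citet{klt}, which is the closest
earlier work. That argument treats the two terms separately. For the rank term it
uses a normal cone condition, the description of the subdifferential by
\citet{watson}, monotonicity of subgradients, and a splitting of the noise along
the singular subspaces of the target. The splitting produces the constant
$1+\sqrt2$, as does the pinching argument in the survey of \citet{fuchs}. A second
approach reduces matrices to their singular values. \citet{oymak} did this with the
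perturbation theorem of \citet{mirsky}, and \citet{zhang} recently used such a
reduction for the matrix Lasso. This approach is shorter, but it relies on the
perturbation theorem. For dependent data, CYY appeal to a matrix analogue of the
scalar inequality of \citet{samson}, which they do not prove. The matrix
inequalities of \citet{banna} and \citet{peng} concern geometrically mixing
sequences and Markov chains, whereas CYY allow polynomial mixing rates.

Our argument uses only that the nuclear norm of a square matrix is its largest
inner product with an orthogonal matrix. Take an orthogonal matrix that attains
this maximum for the error. After $r$ reflections it attains the maximum for the
target of rank $r$. The two orthogonal matrices differ by rank at most $r$, so
their Frobenius distance is at most $2\sqrt r$. Nothing else about low rank is
needed.

This paper makes three contributions. First, we prove the main theorem from the
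singular value decomposition, trace duality and the Cauchy--Schwarz inequality. The
complete proof is Section~\ref{pf:1}. Both terms come from one inequality, with
smaller constants than before. Second, we find the exact coefficient of the bias.
CYY print the coefficient $1$, while their proof gives a multiple of the condition
number $\kappa_\Sigma$ of the design. The correct value is
$(\kappa_\Sigma+1)/(2\sqrt{\kappa_\Sigma})$, which is $1$ in both of their
examples. Third, we derive their other three theorems, including a proof of the
missing matrix inequality. In the dependent case our conditions are weaker than
those used in the proof of CYY. Their statement allows a still shorter window, and
we show that it fails there.

Section~\ref{sec:method} recalls the estimator and Section~\ref{sec:theory} states
the results. The proofs follow the references.

\section{Methodology}\label{sec:method}

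Write $\ip AB=\Tr(A^\top B)$, and let $\|\cdot\|_1$, $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ be the nuclear, Frobenius and operator norms. The noise in
\eqref{eq:model} is centered, meaning that $\EE\xi_{ji}=0$ and
$\EE(\xi_{ji}X_{ji})=0$. The design at time $j$ has the known second moment
operator
\[
\Sigma_jA=\frac1{n_j}\sum_{i=1}^{n_j}\EE\bigl(\ip{X_{ji}}{A}X_{ji}\bigr).
\]

\begin{emp}[Matrix completion]\label{emp:mc}
If each $X_{ji}$ is uniform on the $m_1m_2$ coordinate matrices, then
$\Sigma_jA=A/(m_1m_2)$.
\end{emp}

\begin{emp}[Compressed sensing]\label{emp:cs}
If each $X_{ji}$ has independent centered sub-gaussian entries of variance
$\sigma_X^2$, then $\Sigma_jA=\sigma_X^2A$.
\end{emp}

Fix a time $t$, a kernel $K$ and a bandwidth $h$. Let the weights $\omega_j$ be
proportional to $K((j-t)/(Th))$ and sum to one. Let $\mathbb M$ be a convex set
containing $M_t^0$. The estimator of CYY is
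$\Mt=\argmin_{A\in\mathbb M}F_t(A)$, where
\[
F_t(A)=\sum_{j=1}^T\omega_j\Bigl[\ip{\Sigma_jA}{A}
-\frac2{n_j}\sum_{i=1}^{n_j}Y_{ji}\ip{X_{ji}}{A}\Bigr]+\lambda\|A\|_1 .
\]

\section{Theoretical Guarantees}\label{sec:theory}

Theorems~1--4 carry the same numbers as their counterparts in CYY. Throughout,
$r_t=\rank(M_t^0)$, $d=m_1+m_2$ and $\ell=\log d$. The letter $C$ denotes an
absolute constant that may change from line to line.

\subsection{General error bounds}

\begin{assump}\label{as:sigma}
All $\Sigma_j$ equal one operator $\Sigma$, with smallest eigenvalue $\mu>0$ and
condition number $\kappa_\Sigma$.
\end{assump}

With $\Delta_j=n_j^{-1}\sum_i\{Y_{ji}X_{ji}-\EE(Y_{ji}X_{ji})\}$, define
\[
\bar M=\sum_j\omega_jM_j^0,\qquad \delta=\|\bar M-M_t^0\|_2,\qquad
Z=\sum_j\omega_j\Delta_j,\qquad
c_\Sigma=\frac{\kappa_\Sigma+1}{2\sqrt{\kappa_\Sigma}} .
\]
In CYY, $\delta$ and $\|Z\|_\infty$ are written $\delta_hM_t$ and
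$\mathcal W_h\Delta_t$.

\begin{thm}\label{thm:1}
Under Assumption~\ref{as:sigma}, every $\lambda\ge2\|Z\|_\infty$ gives
\begin{equation}\label{eq:main}
\|\Mt-M_t^0\|_2\le c_\Sigma\delta+
\min\Bigl\{\Bigl(\frac\lambda\mu\|M_t^0\|_1\Bigr)^{1/2},\
\frac\lambda\mu\sqrt{r_t}\Bigr\}.
\end{equation}
\end{thm}

For comparison, the bound printed in CYY is
\begin{equation}\label{eq:cyy}
\delta+\min\Bigl\{\Bigl(\delta^2+\frac{2\lambda}\mu\|M_t^0\|_1\Bigr)^{1/2},\
\frac{1+\sqrt2}{2}\,\frac\lambda\mu\sqrt{r_t}\Bigr\}.
\end{equation}
Both entries of the minimum are smaller in \eqref{eq:main}. When
$\kappa_\Sigma=1$, as in Examples~\ref{emp:mc} and~\ref{emp:cs},
Theorem~\ref{thm:1} therefore implies \eqref{eq:cyy}. It also implies the second
display of their theorem, in which $\lambda=2\|Z\|_\infty$. When
$\kappa_\Sigma>1$, their proof yields \eqref{eq:cyy} with an extra factor of order
$\kappa_\Sigma$ on $\delta$, and ours is $c_\Sigma\le\sqrt{\kappa_\Sigma}$. No
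smaller factor is possible.

\begin{prop}\label{prop:1}
Let $\mathbb M$ be the whole matrix space.
\begin{itemize}
\item[(a)] For every rank there is an instance with $\delta=0$ in which the error
is equal to both entries of the minimum in \eqref{eq:main}.
\item[(b)] For every $\kappa_\Sigma>1$ there is a sequence of instances with
$Z=0$, $r_t=1$ and error $1$, in which $\delta\to1/c_\Sigma$ and
$\lambda/\mu\to0$. In particular \eqref{eq:cyy} fails for such designs.
\end{itemize}
\end{prop}

\subsection{Independent case}

To obtain rates we must bound $\delta$ and $\|Z\|_\infty$. Split
$Y_{ji}X_{ji}-\EE(Y_{ji}X_{ji})$ into the three centered parts
\[
\zeta^{(1)}_{ji}=\xi_{ji}(X_{ji}-\EE X_{ji}),\quad
\zeta^{(2)}_{ji}=\xi_{ji}\EE X_{ji},\quad
\zeta^{(3)}_{ji}=\ip{M_j^0}{X_{ji}}X_{ji}-\EE\bigl(\ip{M_j^0}{X_{ji}}X_{ji}\bigr).
\]
We call $(X_{ji},\xi_{ji})_{i\le n_j}$ the $j$th batch.

\begin{assump}\label{as:smooth}
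$M_j^0=M(j/T)$, where each entry of $M(\cdot)$ has first and second derivatives
bounded by $D_1$ and $D_2$. The kernel $K$ is an even probability density
supported in $[-1,1]$.
\end{assump}

\begin{assump}\label{as:tail}
The pairs within each batch are independent. For $a=1,2,3$ there are
$\sigma_a,U_a>0$ and $\eta_a\in[1,\infty]$ such that every
$\zeta=\zeta^{(a)}_{ji}$ satisfies
\[
\|\EE\zeta\zeta^\top\|_\infty\vee\|\EE\zeta^\top\zeta\|_\infty\le\sigma_a^2,
\qquad \EE\exp\{(\|\zeta\|_\infty/U_a)^{\eta_a}\}\le2 .
\]
For $\eta_a=\infty$ the second condition means $\|\zeta\|_\infty\le U_a$.
\end{assump}

Omitting any part that vanishes identically, set
\[
\sigma_*=\max_a\sigma_a,\qquad
K_*=\max_aU_a\{1\vee\log(U_a/\sigma_a)\}^{1/\eta_a}.
\]
Assumption~4 of CYY implies Assumption~\ref{as:tail} with
$(\eta_1,\eta_2,\eta_3)=(\gamma,\alpha,\beta/2)$, and $\sigma_*,K_*$ are then
their parameters of the same names.\footnote{CYY omit ``$1\vee$''. For their
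choice of $\sigma_a$ and $U_a$ this changes $K_*$ by a factor of at most $8$.
Indeed, if $\eta_a\ge2$, Jensen's inequality gives
$(\sigma_a/U_a)^{\eta_a}\le\log2$. If $\eta_a\le2$, the inequality
$y^2\le\frac1{12}+\frac23(e^{y^{\eta_a}}-1)$ gives
$\sigma_a^2\le\frac34U_a^2$.}
Let $n$ and $N$ be any positive numbers with $n_j\ge n$ and $\omega_j\le1/N$ for
all $j$. Put $\alpha_h=\sum_j\omega_j\{(j-t)/(Th)\}^2$, which is at most $1$.

\begin{thm}\label{thm:2}
Suppose that Assumptions~\ref{as:sigma}--\ref{as:tail} hold, that the batches are
independent, and that $nN\ge(K_*/\sigma_*)^2\ell$. Let
$\lambda=2C_1\sigma_*\sqrt{\ell/(nN)}$, where $C_1$ is a sufficiently large
absolute constant. If $Th<t\le T-Th$, then with probability at least $1-1/d$,
\begin{equation}\label{eq:rate}
\frac{\|\Mt-M_t^0\|_2}{\sqrt{m_1m_2}}\le\frac{c_\Sigma}2\alpha_hD_2h^2
+2C_1\sigma_*\Bigl(\frac{r_t\ell}{\mu^2m_1m_2\,nN}\Bigr)^{1/2}.
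\end{equation}
For the remaining $t$ the same holds with first term $c_\Sigma D_1h$.
\end{thm}

The bias calculation of CYY tacitly takes $t$ in the interior and replaces sums by
integrals. Theorem~\ref{thm:2} keeps the sums and so has no remainder term. If $K$
is Riemann integrable and $K(0)>0$, one can take $N=c_K\lceil Th\rceil$ with
$c_K>0$ depending only on $K$. Moreover $\alpha_h=0$ for $Th<1$, and
$\alpha_h\to\int x^2K(x)\,dx$ as $Th\to\infty$. This gives their asymptotic bound,
with $c_\Sigma$ on the bias and with $2$ in place of $1+\sqrt2$. Balancing the two
terms gives their rate $\{\sigma_*^2r_t\ell/(\mu^2m_1m_2nT)\}^{2/5}$.

\subsection{Dependent case}

\begin{assump}\label{as:mix}
For all $j$ and $k\ge1$, the conditional law of batch $j$ given batches
$1,\dots,j-k$ is almost surely within total variation distance $\phi(k)$ of its
unconditional law. With $\phi(0)=1$, the sum $\Phi=\sum_{k\ge0}\sqrt{\phi(k)}$ is
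finite.
\end{assump}

CYY take the designs and the noises to be two independent sequences, each
$\phi$-mixing in the sense of \citet{doukhan}. We use that definition, which
conditions on the whole past, rather than the pairwise formula displayed in their
supplement. Total variation is subadditive over product measures, so
Assumption~\ref{as:mix} then holds with
$\Phi\le\Phi_{\mathcal X}+\Phi_{\mathcal Y}$ in their notation.

\begin{thm}\label{thm:3}
Suppose that Assumptions~\ref{as:sigma}--\ref{as:mix} hold and that
$nN\ge\Phi^2(K_*/\sigma_*)^2\ell^3$. Put $\Gamma=1+\Phi\ell/\sqrt N$. Then the
conclusions of Theorem~\ref{thm:2} hold with probability at least $1-2/d$, once
$C_1$ is replaced by $C_2\Phi\Gamma$ in $\lambda$ and in \eqref{eq:rate}. Here
$C_2$ is an absolute constant.
\end{thm}

If $N\ge\Phi^2\ell^2$, then $\Gamma\le2$ and we obtain the bound of CYY. Their
proof uses the stronger conditions $Th\gg\Phi^2\ell\log(Thd)$ and
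$nTh\gg\Phi^2(K_*/\sigma_*)^2\ell\log^2(Thd)$. Their statement treats $\Phi$ as a
constant and shortens the first condition to $Th\gg\ell$. We do not recover that
version, because it is false.

\begin{prop}\label{prop:2}
There is a sequence of models with $m_1=m_2=m\to\infty$, $\kappa_\Sigma=1$, bounded
$\Phi$ and $Th\asymp\ell^{3/2}$ that satisfies the hypotheses of Theorem~3 of CYY
and has the following property. The bound stated there is $o(m^{-2})$, but with
probability at least $d^{-1/2}$ we have
$m^{-1}\|\Mt-M_t^0\|_2\ge1/(6m^2)$ for every $\lambda\ge0$.
\end{prop}

\subsection{Empirical error}

An algorithm returns only an approximate minimizer, and the same proof covers it.

\begin{thm}\label{thm:4}
Under the hypotheses of Theorem~\ref{thm:1}, if $A\in\mathbb M$ and
$F_t(A)\le F_t(\Mt)+\varepsilon$, then
\[
\|A-M_t^0\|_2\le c_\Sigma\delta+\min\Bigl\{
\Bigl(c_\Sigma^2\delta^2+\frac{2\lambda\|M_t^0\|_1+\varepsilon}{\mu}\Bigr)^{1/2},\
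\frac\lambda\mu\sqrt{r_t}+\sqrt{\frac\varepsilon\mu}\Bigr\}.
\]
\end{thm}

Let $L_f$ be a Lipschitz constant for the gradient of the smooth part of $F_t$. Run
FISTA on this problem with step $1/L_f$, starting at distance $\gamma_t$ from
$\Mt$. By Theorem~4.4 of \citet{beck}, its $k$th iterate satisfies the hypothesis
with $\varepsilon=2L_f\gamma_t^2/(k+1)^2$. CYY use the same guarantee, and
substituting it gives their Theorem~4 with $c_\Sigma$ on the bias.

\section{Proof of Theorem 1}\label{pf:1}

The inequality in the following lemma is also a consequence of Mirsky's theorem
\citep[see][Lemma~1]{oymak}. We prove it directly with the reflections of
\citet{householder}, a use of them that we have not seen elsewhere. The other two
ingredients of this section, quadratic growth and Kantorovich's inequality, are
classical, and we include their proofs.

\begin{lemma}\label{lem:reflect}
If $M$ has rank $r$, then every $E$ of the same size satisfies
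\[
\|E\|_1+\|M\|_1-\|M+E\|_1\le2\min\{\|M\|_1,\ \sqrt r\,\|E\|_2\}.
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For the second, pad with zeros so that
the matrices are square. The singular value decomposition gives an orthogonal $Q$
with $\ip QE=\|E\|_1$, and gives $M=\sum_{i\le r}s_iu_iv_i^\top$.

Start with $P=Q$. For $i=1,\dots,r$, if $Pv_i\ne u_i$, multiply $P$ on the left by
the reflection in the hyperplane $(Pv_i-u_i)^\perp$. This reflection sends $Pv_i$
to $u_i$. It fixes each earlier $u_k=Pv_k$, since $u_k$ is orthogonal to both
$Pv_i$ and $u_i$. At the end $Pv_i=u_i$ for all $i\le r$, so $\ip PM=\|M\|_1$.

Each step changes $P$ by a matrix of rank at most one. Thus $Q-P$ has rank at most
$r$ and operator norm at most $2$, whence $\|Q-P\|_2\le2\sqrt r$. Finally,
\[
\|E\|_1+\|M\|_1-\|M+E\|_1\le\ip QE+\ip PM-\ip P{M+E}
=\ip{Q-P}{E}\le2\sqrt r\,\|E\|_2 .\qedhere
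\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Write $M=M_t^0$, $B=\bar M-M$, $E=\Mt-M$, $x=\|E\|_2$ and $q=\ip{\Sigma E}{E}$. We
may assume that $y=x-c_\Sigma\delta$ is positive. By the model,
\[
F_t(A)=\ip{\Sigma A}{A}-2\ip{\Sigma\bar M+Z}{A}+\lambda\|A\|_1 .
\]
Since $2\ip ZE\le\lambda\|E\|_1$, expanding and applying Lemma~\ref{lem:reflect}
gives
\begin{equation}\label{eq:lower}
F_t(M+E)-F_t(M)\ge q-2\ip{\Sigma E}{B}-2\lambda\min\{\|M\|_1,\sqrt r_t\,x\}.
\end{equation}
The function $F_t$ is the quadratic form of $\Sigma$ plus a convex function. So for
$0<s<1$,
\[
F_t(\Mt)\le F_t\bigl((1-s)\Mt+sM\bigr)\le(1-s)F_t(\Mt)+sF_t(M)-s(1-s)q .
\]
Subtract $F_t(\Mt)$, divide by $s$ and let $s\to0$ to get
\begin{equation}\label{eq:growth}
q\le F_t(M)-F_t(\Mt).
\end{equation}
The operator $(\kappa_\Sigma\mu-\Sigma)(\Sigma-\mu)$ is positive semidefinite, so
\[
(\kappa_\Sigma+1)\mu q\ge\|\Sigma E\|_2^2+\kappa_\Sigma\mu^2x^2
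\ge2\sqrt{\kappa_\Sigma}\,\mu x\|\Sigma E\|_2 ,
\]
and hence
\begin{equation}\label{eq:kant}
\ip{\Sigma E}{B}\le\delta\|\Sigma E\|_2\le c_\Sigma\delta\,q/x .
\end{equation}
Combining \eqref{eq:lower}--\eqref{eq:kant} with $q\ge\mu x^2$ yields
\[
\mu xy\le q\,(1-c_\Sigma\delta/x)\le q-\ip{\Sigma E}{B}
\le\lambda\min\{\|M\|_1,\sqrt{r_t}\,x\}.
\]
Therefore $y\le\lambda\sqrt{r_t}/\mu$ and $y^2\le xy\le\lambda\|M\|_1/\mu$.
\end{proof}

\section{Proof of Theorem 2}

We use one result from matrix probability, namely Lieb's concavity theorem in the
form of \citet[Corollary~3.3]{tropp}. For a fixed symmetric matrix $H$ and a random
symmetric matrix $S$, it states that
$\EE\Tr e^{H+S}\le\Tr\exp(H+\log\EE e^S)$. Let $S_k$ be adapted and $A_k$
predictable symmetric $d\times d$ matrices. The logarithm and $\Tr\exp$ are
monotone in the semidefinite order, so conditioning one step at a time gives
\begin{equation}\label{eq:lieb}
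\EE(e^{S_k}\mid\text{past})\preceq e^{A_k}\ \text{ for all }k
\quad\Longrightarrow\quad \EE\Tr\exp\sum_k(S_k-A_k)\le d .
\end{equation}
The dilation of an $m_1\times m_2$ matrix $A$ is
$\bigl(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\bigr)$. Its spectrum is
symmetric about zero, and its largest eigenvalue is $\|A\|_\infty$. Let $W_{ji}$ be
the dilation of $Y_{ji}X_{ji}-\EE(Y_{ji}X_{ji})$. The truncation in the next lemma
follows \citet[Proposition~2]{kol}.

\begin{lemma}\label{lem:mgf}
Under Assumption~\ref{as:tail} there is an absolute constant $C_0$ such that each
$W=W_{ji}$ satisfies $\EE W^2\preceq C_0\sigma_*^2I$ and
$\EE e^{\theta W}\preceq e^{C_0\theta^2\sigma_*^2}I$ for $|\theta|\le1/(6K_*)$.
\end{lemma}

\begin{proof}
The square of a sum of three symmetric matrices is at most three times the sum of
their squares, so $\EE W^2\preceq9\sigma_*^2I$. Fix $a$ with $\eta_a<\infty$ and put
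$\rho=K_*/U_a\ge1$. Then $\rho^{\eta_a}$ is at least each of $1$,
$\log(U_a/\sigma_a)$ and $\log\rho$. For $y\ge4$ it follows that
\[
(y\rho)^{\eta_a}\ge y\rho^{\eta_a}\ge y-4+2\log(K_*/\sigma_a).
\]
Markov's inequality gives
$\PP(\|\zeta^{(a)}_{ji}\|_\infty>yK_*)\le2e^{4-y}\sigma_*^2/K_*^2$. This holds
trivially if $\eta_a=\infty$. Hence $w=\|W\|_\infty/(3K_*)$ satisfies
$\PP(w>y)\le6e^{4-y}\sigma_*^2/K_*^2$ for $y\ge4$. Using
$e^u\le1+u+u^2e^{|u|}$ and $\EE W=0$, and splitting at $w=4$, we obtain
\[
\EE e^{\theta W}\preceq I+e^2\theta^2\EE W^2
+9\theta^2K_*^2\,\EE\bigl(w^2e^{w/2}\mathbf 1_{w>4}\bigr)I
\preceq(1+C\theta^2\sigma_*^2)I .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The dilation of $Z$ is $\sum_{j,i}(\omega_j/n_j)W_{ji}$. Both the largest
coefficient and the sum of the squared coefficients are at most $1/(nN)$. Take
$\theta=\sqrt{nN\ell}/(6\sigma_*)$, which is at most $nN/(6K_*)$ by hypothesis.
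Lemma~\ref{lem:mgf} and \eqref{eq:lieb} give
$\EE e^{\theta\|Z\|_\infty}\le de^{C_0\ell/36}$. Thus, with probability at least
$1-1/d$,
\[
\|Z\|_\infty\le(2+C_0/36)\,\ell/\theta\le\lambda/2,
\]
provided that $C_1\ge12+C_0/6$.

For the bias, expand each entry of $M(j/T)$ about $t/T$. If $Th<t\le T-Th$, the
weights are symmetric about $t$ and the linear terms cancel. Every entry of
$\bar M-M_t^0$ is then at most $\alpha_hD_2h^2/2$ in absolute value. For any $t$ it
is at most $D_1h$. Now apply Theorem~\ref{thm:1}.
\end{proof}

\section{Proof of Theorem 3}

Let $\EE_i$ denote expectation given the first $i$ batches, with $\EE_i=\EE$ for
$i\le0$. For a random matrix write $|G|_p=(\EE\|G\|_\infty^p)^{1/p}$. The next lemma
combines three known ideas: the decomposition by lags of \citet{mcleish}, the
self-normalized supermartingale of \citet{delyon} and \citet{howard}, and a
quadratic self-bounding step as in \citet{rudelson}.

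\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:mix}, let $G_j$ be a symmetric $d\times d$ matrix
determined by batch $j$. For $p\ge1$ put $L=p+\log(2d)$, and suppose that
$\mathcal V_p(G)=\max_{k\ge0}|\sum_j\EE_{j-k}G_j^2|_p$ is finite. Then
\begin{equation}\label{eq:lag}
\Bigl|\sum_j(\EE_{j-k}G_j-\EE G_j)\Bigr|_p\le6\Phi\sqrt{L\,\mathcal V_p(G)}
\qquad\text{for all }k\ge0 .
\end{equation}
If moreover $\|G_j\|_\infty\le b$ for all $j$ and
$\|\sum_j\EE G_j^2\|_\infty\le\nu$, then
\begin{equation}\label{eq:bern}
\Bigl|\sum_j(G_j-\EE G_j)\Bigr|_p\le6\Phi\sqrt{L\nu}+36\Phi^2Lb .
\end{equation}
\end{lemma}

\begin{proof}
First let $R_j$ be any square-integrable symmetric martingale differences. Write
$\EE'$ for expectation given the previous step, and put
$V=\sum_j(R_j^2+\EE'R_j^2)$. The scalar inequality
$e^{u-u^2/2}\le1+u+u^2/2$ gives
\[
\EE'\exp(\theta R_j-\theta^2R_j^2/2)\preceq\exp(\theta^2\EE'R_j^2/2).
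\]
Apply \eqref{eq:lieb} with both signs of $\theta$. For $\theta,u>0$ we get
\[
\PP\Bigl(\Bigl\|\sum_jR_j\Bigr\|_\infty>
\frac\theta2\|V\|_\infty+\frac{\log(2d)+u}\theta\Bigr)\le e^{-u}.
\]
A standard exponential variable has $L^p$ norm at most $p$, so
\begin{equation}\label{eq:mart}
\Bigl|\sum_jR_j\Bigr|_p\le\inf_{\theta>0}
\Bigl(\frac\theta2|V|_p+\frac L\theta\Bigr)=\sqrt{2L|V|_p}.
\end{equation}

Now put $A_{jk}=\EE_{j-k}G_j-\EE G_j$. This is the integral of $G_j$ against the
difference of two laws. The variation of that difference has mass at most
$2\phi(k)$ and is dominated by the sum of the two laws. The Cauchy--Schwarz
inequality, applied to $G_jz$ for each vector $z$, therefore gives
\[
A_{jk}^2\preceq2\phi(k)\,(\EE_{j-k}G_j^2+\EE G_j^2).
\]
For fixed $k$, the matrices $R_j=A_{jk}-A_{j,k+1}=A_{jk}-\EE'A_{jk}$ are martingale
differences, with $\EE'=\EE_{j-k-1}$. They satisfy
\[
R_j^2+\EE'R_j^2\preceq2A_{jk}^2+(\EE'A_{jk})^2+\EE'A_{jk}^2
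\preceq2A_{jk}^2+2\EE'A_{jk}^2 .
\]
Hence $|V|_p\le16\phi(k)\mathcal V_p(G)$, and \eqref{eq:mart} bounds
$|\sum_jR_j|_p$ by $6\sqrt{\phi(k)L\mathcal V_p(G)}$. Since $A_{jk}=0$ for
$k\ge T$, summing over the lags $k,k+1,\dots$ proves \eqref{eq:lag}.

In the bounded case, apply \eqref{eq:lag} to the sequence $G_j^2$. As
$G_j^4\preceq b^2G_j^2$, this gives
\[
\mathcal V_p(G)\le\nu+6\Phi b\sqrt{L\mathcal V_p(G)},
\qquad\text{so}\qquad
\sqrt{\mathcal V_p(G)}\le\sqrt\nu+6\Phi b\sqrt L .
\]
Inserting this in \eqref{eq:lag} with $k=0$ proves \eqref{eq:bern}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $H_j=n_j^{-1}\sum_iW_{ji}$ be the dilation of $\Delta_j$, and set
\[
v=C_0\sigma_*^2/n,\qquad
\theta=\min\{\sqrt{\ell/v},\ n/(6K_*)\},\qquad s=8\ell/\theta .
\]
Independence within a batch, Lemma~\ref{lem:mgf} and \eqref{eq:lieb} give
$\EE H_j^2\preceq vI$ and $\EE\Tr e^{\theta H_j}\le de^{\theta^2v}$. The spectrum
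of $H_j$ is symmetric and $\theta^2v\le\ell$, so
\[
\EE\cosh(\theta\|H_j\|_\infty)-1\le d(e^{\theta^2v}-1)\le d^2\theta^2v .
\]
Since $u^2e^{u/2}\le C(\cosh u-1)$ for $u\ge0$ and $e^{\theta s/2}=d^4$, it follows
that
\[
\EE\bigl(\|H_j\|_\infty^2\mathbf 1_{\|H_j\|_\infty>s}\bigr)\le Cv/d^2 .
\]

Split $\omega_jH_j=G_j+G_j'$, where
$G_j=\omega_jH_j\mathbf 1_{\|H_j\|_\infty\le s}$. As $\EE H_j=0$, the dilation of
$Z$ is $\sum_j(G_j-\EE G_j)+\sum_j(G_j'-\EE G_j')$.

For the second sum,
$\mathcal V_1(G')\le\sum_j\EE\|G_j'\|_\infty^2\le Cv/(Nd^2)$. By \eqref{eq:lag} with
$p=1$ and Markov's inequality, its norm is at most $C\Phi\sqrt{\ell v/N}$ outside an
event of probability $1/d$.

For the first sum, use \eqref{eq:bern} with $p=1\vee\ell$, $b=s/N$ and $\nu=v/N$. Its
norm exceeds $e$ times that bound with probability at most $1/d$.

Since $s\le8\sqrt{\ell v}+48K_*\ell/n$, we conclude that with probability at least
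$1-2/d$,
\begin{equation}\label{eq:Zmix}
\|Z\|_\infty\le C\Phi\sigma_*\sqrt{\frac\ell{nN}}
\Bigl(1+\frac{\Phi\ell}{\sqrt N}
+\frac{\Phi K_*\ell^{3/2}}{\sigma_*\sqrt{nN}}\Bigr).
\end{equation}
The last fraction is at most $1$ by hypothesis, so $\|Z\|_\infty\le\lambda/2$ for
large enough $C_2$. Theorem~\ref{thm:1} and the bias bound of the previous section
finish the proof.
\end{proof}

\section{Proof of Theorem 4}

\begin{proof}
The derivation of \eqref{eq:growth} applies with $A$ in place of $M$ and gives
$\mu\|A-\Mt\|_2^2\le\varepsilon$. With Theorem~\ref{thm:1}, this proves the second
bound.

For the first bound, take $E=A-M_t^0$ and define $x$ and $q$ as before. We may
assume $x>2c_\Sigma\delta$. Inequalities \eqref{eq:lower} and \eqref{eq:kant} hold
for every nonzero $E$, and $F_t(A)-F_t(M_t^0)\le\varepsilon$. Hence
\[
\mu x(x-2c_\Sigma\delta)\le q\,(1-2c_\Sigma\delta/x)
\le2\lambda\|M_t^0\|_1+\varepsilon .
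\]
Completing the square in $x$ gives the claim.
\end{proof}

\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Any positive definite $\Sigma$ arises from deterministic designs: apply
$\sqrt{m_1m_2}\,\Sigma^{1/2}$ to each coordinate matrix. With these designs, zero
noise gives $Z=0$, and suitable symmetric two-valued noises give any prescribed $Z$
with positive probability. If $\omega_t<1$, we can also prescribe $\bar M$ by
choosing the matrices $M_j^0$ with $j\ne t$.

(a) Let $\Sigma$ be the identity and let $J$ be an orthogonal projection of rank
$r$. Take $M_j^0=\lambda J$ for all $j$, and $Z=-\lambda J/2$. Then
$F_t(A)=\|A\|_2^2+\lambda(\|A\|_1-\ip JA)$, so $\Mt=0$. The error and both entries
of the minimum are $\lambda\sqrt r$.

(b) Let $m_1=m_2=m$ and $b=(\kappa_\Sigma-1)/(2\sqrt{\kappa_\Sigma})$, so that
$c_\Sigma^2=1+b^2$. The matrices $J=e_1e_1^\top$ and $J'=(I-J)/\sqrt{m-1}$ are
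orthonormal. Let $\Sigma$ act on their span by
\[
\begin{pmatrix}1&b\\b&1+2b^2\end{pmatrix},
\]
and as the identity on its orthogonal complement. The extreme eigenvalues of
$\Sigma$ are $c_\Sigma\kappa_\Sigma^{\pm1/2}$, so its condition number is
$\kappa_\Sigma$. Take
\[
Z=0,\qquad \lambda=\frac{2b}{\sqrt{m-1}},\qquad M_t^0=J,\qquad
\bar M=2J+\frac\lambda2\Sigma^{-1}(I).
\]
Up to a constant,
$F_t(A)=\ip{\Sigma(A-2J)}{A-2J}+\lambda(\|A\|_1-\Tr A)$. Thus $\Mt=2J$ and the error
is $1$. As $m\to\infty$ we have $\lambda/\mu\to0$ and
\[
\bar M-M_t^0=J+b\,\Sigma^{-1}(J')+o(1)=(J+bJ')/c_\Sigma^2+o(1)
\]
in Frobenius norm. Hence $\delta\to1/c_\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Let $N\sim\ell^{3/2}$ be odd. Take $n_j=m^3$, $T=mN$, $h=1/(2m)$,
$t=\lceil T/2\rceil$ and the uniform kernel. The window then has $N$ points of equal
weight. Let $\mathbb M$ be the whole space, $M_j^0=J=e_1e_1^\top$ and $\xi_{ji}=0$.

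Each design matrix has independent symmetric entries. All are $\pm1$ except the
$(1,1)$ entry, whose square is $m$ with probability $1/m$ and $0$ otherwise. Each
batch after the first repeats its predecessor with probability $1/2$, and is
otherwise drawn afresh.

Then $\Sigma$ is the identity, $\phi(k)\le2^{-k}$, $\sigma_*^2=2m-2$,
$K_*=O(m^{3/2}\ell)$ and $D_2=0$. The hypotheses $Th\gg\ell$,
$nTh\gg(K_*/\sigma_*)^2\ell^3$, $h\to0$ and $mTh^2\to\infty$ of CYY all hold. Their
bound is
\[
O\Bigl(\sigma_*\sqrt{\ell/(m^2nTh)}\Bigr)+o(h^2)=o(m^{-2}).
\]

The variable $S_j=m[\Delta_j]_{11}$ is distributed as
$\{\operatorname{Bin}(m^3,1/m)-m^2\}/m$. The Berry--Esseen error for this law is
$O(1/m)$, so $\PP(S_j\le-\sqrt\ell/2)\ge d^{-1/8-o(1)}$. Consider the event that the
first batch in the window has $S_j\le-\sqrt\ell/2$, is kept for the first
$k=\lceil\ell/2\rceil$ points of the window, and is then redrawn. Its probability is
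at least $2^{-k}d^{-1/8-o(1)}$.

Given this event, the remaining $S_j$ in the window are centered, with covariances
at most $2^{-|i-j|}$. Their sum has variance at most $3N$, so it is at most
$\sqrt{6N}$ with probability at least $1/2$. Now $k\sqrt\ell/(2N)\to1/4$ and
$\frac18+\frac12\log2<0.48$. Therefore, for large $m$,
\[
\PP\{Z_{11}\le-1/(5m)\}\ge d^{-0.48}.
\]
By \eqref{eq:Zmix}, $\|Z\|_\infty=O(1/m)$ outside an event of probability $2/d$. Both
bounds on $Z$ thus hold with probability at least $d^{-1/2}$.

On that event, split $J+Z$ into four blocks along the first coordinate. Its norm is
at most the norm of the $2\times2$ matrix of block norms, which is
$1+Z_{11}+O(\|Z\|_\infty^2)\le1-1/(6m)$. Since $\Sigma$ is the identity, $\Mt$ is
obtained by soft thresholding the singular values of $J+Z$
\citep[equation~(3.2)]{klt}. So $\|\Mt\|_\infty\le1-1/(6m)$ for every
$\lambda\ge0$, and hence $\|\Mt-J\|_2\ge1/(6m)$.
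\end{proof}

\end{document}
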